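# On the Hardness of Approximating Quadratic Programs with a Single Kuhn–Tucker Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucidi proved, under boundedness, connectedness and regularity assumptions, that a program whose Kuhn–Tucker points are all strict local minimum points has only one of them. He described such programs as "easy". We ask whether they are at least easy to solve roughly, and we answer the question for quadratic objectives on polytopes, with data written in binary.

For every fixed $\mu<1$, finding a feasible point whose error is at most $\mu$ times the range of the objective is polynomially equivalent, on this class, to finding the exact solution. The same holds for estimating the optimal value, and for $\mu=1-(\log N)^{-c}$, where $N$ is the number of variables and $c$ is fixed. These tasks are as hard as every search problem in CLS that is promised to have a unique, efficiently checkable solution. Hence they are intractable if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.

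**Key words.** Constrained global optimization, quadratic programming, unique Kuhn–Tucker point, hardness of approximation, CLS.

## 1. Introduction

We are concerned with the program

$$\text{minimize } f(x)\quad\text{s.t.}\quad Ax\le b,\tag{P}$$

where $f:\mathbb R^N\to\mathbb R$ is quadratic and all data are rational numbers written in binary. The feasible set $\mathcal F$ is nonempty and bounded, and $f_{\min},f_{\max}$ denote the extreme values of $f$ on it. As in [2, 3], a number $\tilde f$ is a *$\mu$-approximate value* if

$$|\tilde f-f_{\min}|\le\mu\,(f_{\max}-f_{\min}).$$

A rational $x\in\mathcal F$ is a *$\mu$-approximate point* if $f(x)$ is such a value. Every rational feasible point is 1-approximate, so a guarantee with $\mu$ close to 1 is a very weak one.

Using a differentiable exact penalty function, Lucidi [1, Theorem 3] gave conditions under which a program has a single Kuhn–Tucker (K–T) point. He presented them as singling out global optimization problems that are "easy". It is natural to ask whether these conditions allow *any* guarantee $\mu<1$ in polynomial time.

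Earlier work does not decide this question. For arbitrary programs (P), no constant $\mu<1$ is attainable unless P = NP [3–5]. Those results cannot cover Lucidi's class: a K–T point always exists and is easily checked, so that finding one is not NP-hard unless NP = coNP [6].

Computing a K–T point of a quadratic program is complete for the class CLS = PPAD ∩ PLS [7, 8], even with unary coefficients [9]. However, these theorems do not provide uniqueness, and they concern exact or exponentially accurate stationarity. Approximate K–T points can be found in time polynomial in the inverse of the tolerance [10].

The closest work on uniqueness consists of the study of problems in CLS with unique solutions [11], the recent classification of games with a unique Nash equilibrium [12], and the classical formulation of the P-matrix complementarity problem as a quadratic program with one K–T point [13]. To our knowledge, none of it gives a lower bound at a fixed relative accuracy in the objective.

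Our main result is that, on Lucidi's class of quadratic programs, every fixed guarantee $\mu<1$ is as hard to obtain as the exact solution. The exact solution is in turn as hard as any problem in CLS with a unique checkable solution. As a second result, if two K–T points are allowed and the constraints need not be regular, then finding an approximate point is NP-hard under randomized reductions.

The main step is Proposition 3. It gives a polytope on which a convex quadratic function is small, except where it increases strictly in the direction of one hidden vertex. The proof does not use the PCP theorem. It combines the local distributions of Sherali and Adams [16], low degree extensions [17], conditioning as in [18], and a coordinate-by-coordinate argument of the kind used for no-signaling proofs [19]. We also borrow the quadratic simulation of gates from [8], sampling at shifted points from [20], and the perturbation method of Charnes [21].

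Section 2 fixes the setting. Section 3 constructs the program with two K–T points, and Section 4 removes one of them. Section 5 contains the main theorems.

## 2. The Class of Programs

We denote by $\mathcal E$ the class of programs (P) satisfying the following assumptions.

ASSUMPTION E1. *The set $\mathcal F$ is nonempty and bounded.*

ASSUMPTION E2. *At every $x\in\mathcal F$, the active rows of $A$ are linearly independent.*

ASSUMPTION E3. *There is exactly one K–T point.*

For Problem (P), these assumptions are equivalent to the hypotheses of [1, Theorem 3]. That theorem gives E3. Conversely, a polytope is connected and stays bounded when $b$ is increased, and a single K–T point is the only global minimum point, hence a strict one.

A program in $\mathcal E$ is *nondegenerate* if its K–T point is a vertex with $N$ positive multipliers. Strict complementarity and the second order sufficiency conditions then hold.

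A *search problem with unique solutions* consists of a set of admissible instances, which need not be recognizable, and a polynomial-time test. For each admissible instance, the test accepts exactly one binary string of a prescribed polynomial length. Let $\mathcal U$ be the class of such problems that reduce in polynomial time to a problem in CLS. Examples are the P-matrix complementarity problem and the problem of finding the sink of a unique sink orientation [11]. We use the following known facts.

PROPOSITION 1.

(a) *Computing a rational K–T point of a quadratic function on $[0,1]^n$ is CLS-complete. On any nonempty rational polytope, the problem is in CLS* [8, Section 2].

(b) *The Sink-of-Verifiable-Line problem has a unique checkable solution and reduces to CLS* [15]. *It has no probabilistic polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist* [14]. □

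From an admissible instance of length $L$ of a problem in $\mathcal U$, we can therefore construct in polynomial time:

**(D1)** a formula $\Phi$ in conjunctive normal form, with at most three literals per clause, having exactly one satisfying assignment $w^*$;

**(D2)** a quadratic function $Q$ on a cube $[0,1]^n$, together with a polynomial-time procedure that turns every rational K–T point of $Q$ into $w^*$.

Here $w^*$ consists of the solution and the values of the gates of a circuit performing the test.

A point $\bar x$ of a polytope $\mathcal D$ is a K–T point of $F$ if and only if

$$\nabla F(\bar x)^T(x-\bar x)\ge0\quad\text{for all }x\in\mathcal D.\tag1$$

We call $\bar x$ *sharp* if the inequality is strict for $x\ne\bar x$. The cone of feasible directions is closed. Hence, at a sharp point, there is a $\beta>0$ such that

$$\|g-\nabla F(\bar x)\|\le\beta\quad\Longrightarrow\quad g^T(x-\bar x)\ge\beta\|x-\bar x\|\ \text{ for all }x\in\mathcal D.\tag2$$

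Several statements will first be proved for all sufficiently small values of a parameter. Lemma A of the Appendix will then supply a suitable value with polynomially many bits.

## 3. A Program with Two Kuhn–Tucker Points

This section uses only (D1). Let $d\ge2$ be the least integer such that $\Phi$ has at most $d^d$ variables. By adding variables fixed by unit clauses, we may assume that it has exactly $d^d$ variables.

Given an integer $r\ge1$, put $\theta:=1/(11r)$, let $q$ be the least prime with $q\ge88d^2/\theta$, and put $\delta:=d^2/q$. Thus $88\delta\le\theta$. Since $d^d=L^{O(1)}$ and $d=O(\log L/\log\log L)$, we have

$$T:=Lq^d=L^{O(1+\log r/\log\log L)}.\tag3$$

In the constructions below, "polynomial" means polynomial in $T$ and in the size of any point given as input.

The elements of $V:=\mathbb F_q^d$ are called *sites*. A *line* is a set of $q$ sites obtained by fixing all coordinates but one. We identify the variables of $\Phi$ with the sites of $V_0:=\{0,\dots,d-1\}^d$. A labelling $\psi:S\to\mathbb F_q$ of a set $S\subseteq V$ is *admissible* if:

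- it is a polynomial of degree less than $d$ on every line contained in $S$;
- it takes values in $\{0,1\}$ on $S\cap V_0$;
- it satisfies every clause whose variables all lie in $S$.

Interpolation in one coordinate at a time shows that $V$ has exactly one admissible labelling $\psi^*$. It is the polynomial of degree less than $d$ in each variable that extends $w^*$.

A *$k$-window* is a nonempty union of at most $k$ lines. Let $\mathcal C_k$ be the cone of families $y=(y_W)$, indexed by the $k$-windows, such that:

- $y_W$ is a nonnegative measure on the admissible labellings of $W$;
- all the $y_W$ have the same total mass $s(y)$;
- any two measures $y_W,y_{W'}$ have the same marginal on $W\cap W'$.

Every subset $S$ of a window then has a well-defined marginal $y_S$, supported on admissible labellings. We write $y_v$ for the marginal at a site $v$, and we set

$$P_k:=\{y\in\mathcal C_k:s(y)=1\},\qquad\mathcal K:=\{u\in\mathcal C_4:s(u)\le1\}.$$

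There are at most $q^d$ lines, and there are $q^d$ polynomials on each line. Hence the linear system describing the polytope $\mathcal K$ can be written down in polynomial time.

Let $y^*$ be the family of point masses at the restrictions of $\psi^*$; it is a 0–1 vector. Define

$$\langle y,z\rangle:=\frac1{|V|}\sum_{v\in V}\sum_{a\in\mathbb F_q}y_v(a)z_v(a),\qquad C(y):=\langle y,y\rangle,$$

and, for $y\in P_k$,

$$c_v(y):=\sum_ay_v(a)^2,\qquad m_v(y):=y_v(\psi^*(v)),\qquad m(y):=\min_v m_v(y).$$

Thus $C(y)$ is the average of the $c_v(y)$, and $\langle y,y^*\rangle$ is the average of the $m_v(y)$.

PROPOSITION 2. *Let $y\in P_k$ with $k\ge3$. Let $D(v,v')$ be the probability that two independent samples from $y_{\{v,v'\}}$ differ at $v$ and agree at $v'$. Then:*

(a) *for every $v$, the average of $D(v,v')$ over $v'\in V$ is at most $\delta$;*

(b) *if $C(y)\ge7/8$, then $m(y)\ge3/4$.*

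*Proof.* (a) Any three sites have a joint distribution. By considering whether two independent samples from it agree at $v'$, we get

$$D(v,v'')\le D(v,v')+D(v',v'').\tag4$$

Let $v'$ be uniform in $V$. Let $v^i$ take its first $i$ coordinates from $v'$ and the others from $v$. Given $v^{i-1}$, the site $v^i$ is uniform on a line through $v^{i-1}$. Two samples on that line which differ at $v^{i-1}$ are distinct polynomials, and so they agree at fewer than $d$ sites. Hence $D(v^{i-1},v^i)$ has mean at most $d/q$. Summing over $i=1,\dots,d$ and using (4) proves (a).

(b) We have $c_{v'}\le c_v+D(v,v')$. Averaging over $v'$ gives $c_v\ge C(y)-\delta\ge3/4$ for every $v$. Hence each site has a label $\hat\psi(v)$ of probability at least $3/4$. It suffices to prove that $\hat\psi$ is admissible, for then $\hat\psi=\psi^*$.

Its values on $V_0$ lie in $\{0,1\}$. A sample on the variables of a clause coincides with $\hat\psi$ with probability at least $1/4$, so $\hat\psi$ satisfies the clause.

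Finally, take two independent samples on a line. They differ at any given site with probability at most $1/4$. If they are distinct, they differ at more than half of the sites. Hence they are equal with probability at least $1/2$, and some polynomial has probability at least $1/2$. Labels other than $\hat\psi(v)$ have probability at most $1/4$, so this polynomial equals $\hat\psi$ on the whole line. □

The next proposition extends this conclusion to small values of $C$.

PROPOSITION 3. *Let $y\in P_4$. Then:*

(a) $C(y)\le\frac{16}{9}\,m(y)^2+8\delta$;

(b) *if $y$ is rational and $C(y)>8\delta$, then $w^*$ can be computed from $y$ in polynomial time;*

(c) *if $C(y)\ge\theta$ and $y\ne y^*$, then $\langle y,y^*-y\rangle>0$.*

*Proof.* Consider the pairs $(v',a)$ with $y_{v'}(a)>0$. A 3-window together with $v'$ lies in a 4-window. Conditioning on the event that $v'$ has label $a$ therefore defines a family $y^{v',a}\in P_3$. For all $v,v'$,

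$$\sum_ay_{v'}(a)^2\bigl(1-c_v(y^{v',a})\bigr)=D(v,v').$$

Averaging over $v,v'$ and using Proposition 2(a), we obtain

$$\frac1{|V|}\sum_{v',a}y_{v'}(a)^2\bigl(1-C(y^{v',a})\bigr)\le\delta.\tag5$$

Call a pair *good* if $C(y^{v',a})\ge7/8$. By (5), the other pairs contribute at most $8\delta$ to $C(y)$.

For a good pair, Proposition 2(b) gives $m(y^{v',a})\ge3/4$. At the site $v'$, this forces $a=\psi^*(v')$, so each site belongs to at most one good pair. At an arbitrary site $v$, it gives $m_v(y)\ge\frac34y_{v'}(a)$. Thus $y_{v'}(a)\le\frac43m(y)$, and (a) follows.

If $C(y)>8\delta$, a good pair exists and can be found by enumeration. The most probable labels of the conditioned family are those of $\psi^*$. This proves (b).

For (c), suppose first that $m(y)>1/2$. Then

$$m_v-c_v\ge m_v-m_v^2-(1-m_v)^2=(1-m_v)(2m_v-1)\ge0.$$

Since $y\ne y^*$, some $m_v$ is less than 1, and the average of $m_v-c_v$ is positive.

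If $m(y)\le1/2$, then (a) gives $88\delta\le C(y)\le\frac89m(y)+8\delta$. Hence $m(y)\ge90\delta$, and

$$\langle y,y^*-y\rangle\ge m(y)-C(y)\ge m(y)/9-8\delta>0.\qquad\square$$

On $\mathcal K$ we now introduce

$$G(u):=\theta\,s(u)^2-C(u),\qquad\ell(u,Y):=4\sum_{v,a}Y_{v,a}\,u_v(a)-s(u),$$

where $Y=(Y_{v,a})$ is a real array. Let $Y^*_{v,a}$ be 0 if $a=\psi^*(v)$, and 1 otherwise. Every nonnegative array close enough to $Y^*$ satisfies

$$Y\ge0,\qquad Y_{v,a}\ge\tfrac34\ \text{ for }a\ne\psi^*(v),\qquad\sum_vY_{v,\psi^*(v)}<\tfrac14.\tag6$$

PROPOSITION 4.

(a) *On $\mathcal K$ we have $\theta-1=G(y^*)\le G\le\theta$. Every rational $u\in\mathcal K$ with $G(u)<0$ yields $w^*$ in polynomial time.*

(b) *The K–T points of $G$ on $\mathcal K$ are $0$ and $y^*$. The point $y^*$ is sharp, and $0$ is not a local minimum point.*

(c) *Let $t>0$ and let $Y$ satisfy (6). Then $y^*$ is the only K–T point of $G+t\,\ell(\cdot,Y)$ on $\mathcal K$, and it is sharp. The same holds on any face of $\mathcal K$ containing $0$ and $y^*$.*

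*Proof.* Write a nonzero $u\in\mathcal K$ as $sy$, with $0<s\le1$ and $y\in P_4$. Then $G(u)=s^2(\theta-C(y))$. Part (a) follows from $0\le C(y)\le1$ and Proposition 3(b).

We prove (b) and (c) together by allowing $t=0$. From (6) we get $\ell(y^*,Y)<0$ and $\ell(y^*,Y)\le\ell(y,Y)$ for all $y\in P_4$.

Let $u=sy\ne0$ be a K–T point. Taking $x=0$ in (1) gives $2G(u)+t\,\ell(u,Y)\le0$. If $G(u)$ were positive, then $\ell(y,Y)<0$, and (6) would give $3\sum_v(1-m_v(y))<1$. This would imply $C(y)>4/9>\theta$, contrary to $G(u)>0$. Hence $C(y)\ge\theta$.

If $y\ne y^*$, the derivative of the objective in the direction $sy^*-u$ is

$$-2s^2\langle y,y^*-y\rangle+ts\bigl(\ell(y^*,Y)-\ell(y,Y)\bigr),$$

which is negative by Proposition 3(c). Thus every K–T point lies on the segment from $0$ to $y^*$.

On that segment, the objective equals $(\theta-1)s^2+ts\,\ell(y^*,Y)$. Its derivative is negative unless $s=t=0$. This leaves only $y^*$ and, when $t=0$, the origin, which is stationary but is not a local minimum point. We have compared $u$ only with points of the segment, so the argument also applies to faces.

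Finally, for $u\in\mathcal K$,

$$\nabla G(y^*)^T(u-y^*)=2(1-\theta)\bigl(1-s(u)\bigr)+2\bigl(s(u)-\langle u,y^*\rangle\bigr).$$

Both terms are nonnegative, and both vanish only at $u=y^*$. Since $y^*$ also minimizes $\ell(\cdot,Y)$ on $\mathcal K$, it is sharp. □

THEOREM 1. *Fix $c>0$. Consider the programs (P) that satisfy E1, though not necessarily E2, and have exactly two K–T points, only one of which is a local minimum point. Unless NP = RP, no polynomial-time algorithm finds $(1-(\log N)^{-c})$-approximate points for them.*

*Proof.* Given $\Phi$ of length $L$ as in (D1), take $r=\lceil(\log L)^{c+1}\rceil$. By (3), the minimization of $G$ on $\mathcal K$ has size $L^{O(1)}$, and $(\log N)^c\le r$ for large $L$. This program is of the stated kind by Proposition 4(b).

A $(1-1/r)$-approximate point satisfies $G(u)\le\theta-1/r<0$, and hence yields $w^*$. By [22], finding $w^*$ in polynomial time for all formulas with exactly one satisfying assignment implies NP = RP. □

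## 4. Removing the Second Kuhn–Tucker Point

By Proposition 4(c), an arbitrarily small linear term removes the K–T point at the origin. Its coefficients depend on the unknown $w^*$. We use (D2) to let additional variables of the program compute them.

A *circuit* with input $\xi\in[0,1]^n$ is a list of gates

$$p_i=[\lambda_i(\xi,p_1,\dots,p_{i-1})]^+,$$

where the $\lambda_i$ are rational affine functions and $[t]^+:=\max[0,t]$.

PROPOSITION 5. *One can construct in polynomial time a circuit with designated gates $Y_{v,a}$ such that $Y=Y^*$ whenever $\xi$ is a K–T point of $Q$, rational or not.*

*Proof.* Let $\rho=2^{-K}\le1/4$, and let $\tilde\xi$ be a rational point within $\rho$ of a K–T point $\xi$ in the maximum norm. Consider the following system in $\zeta\in[0,1]^n$, with parameter $t$:

$$\begin{aligned}
&\zeta_j\le t,\quad\partial_jQ(\zeta)\ge0&&\text{if }\tilde\xi_j\le\rho,\\
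&\zeta_j\ge1-t,\quad\partial_jQ(\zeta)\le0&&\text{if }\tilde\xi_j\ge1-\rho,\\
&\partial_jQ(\zeta)=0&&\text{otherwise.}
\end{aligned}$$

The point $\xi$ solves it for $t=2\rho$. Choose a polynomially bounded $K$ such that $2\rho$ is below the threshold of Lemma A for all systems of this form. The system is then solvable for all small $t>0$ and, by compactness, for $t=0$.

Linear programming thus gives a rational K–T point. From it we obtain $w^*$ by (D2), and then $Y^*$ by interpolation. Hence we can construct a Boolean circuit of polynomial size which outputs $Y^*$ from the binary digits of any such $\tilde\xi$ whose coordinates are multiples of $\rho$.

Put $\chi(t):=[t]^+-[t-1]^+$ and $\kappa:=1/(2n+1)$. Suppose that $t\in[0,2^{i+1})$ has fractional part at most $1-\kappa$. Its binary digit of weight $2^i$ is then $\chi(1+(t-2^i)/\kappa)$. Subtracting $2^i$ times this digit and repeating gives all the digits of $\lfloor t\rfloor$.

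For $h=0,\dots,2n$, apply this extraction to the numbers $\xi_j/\rho+h\kappa$, $j=1,\dots,n$. Feed the results into a copy of the Boolean circuit, with NAND computed as $\chi(2-a-b)$. The outputs $Y^h$ lie in $[0,1]$.

For each $j$, at most one value of $h$ gives a fractional part above $1-\kappa$. Hence at least $n+1$ copies receive the digits of a point within $\rho$ of $\xi$, and these copies output $Y^*$. It follows that $\chi(\sum_hY^h_{v,a}-n)=Y^*_{v,a}$. We store these nonnegative values in the designated gates. □

For each gate we introduce two variables $p_i,\bar p_i\in[0,U_i]$. The integers $U_i\ge1$ are chosen successively, with polynomially many bits, so that $|\lambda_i|\le U_i$ on the box of the preceding variables. The vector $z=(\xi,p,\bar p)$ thus ranges over a box $B=\{z:0\le z\le U\}$. Let $Y(z)$ be the array of the designated variables, and define

$$e_i:=p_i-\bar p_i-\lambda_i(\xi,p),\qquad H(z):=\sum_i\Bigl(\tfrac12e_i^2+p_i\bar p_i\Bigr).$$

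The function $H$ is a variant of the gate penalty of [8]. We consider the polytope and the quadratic function

$$\mathcal D:=\{(u,z)\in\mathcal K\times B:\ z\le2(1-s(u))\,U\},$$

$$F_\tau(u,z):=G(u)+\tau H(z)+\tau^2Q(\xi)+\tau^3\ell(u,Y(z)).$$

The constraints linking $u$ and $z$ are inactive for $s(u)<1/2$, and they force $z=0$ for $s(u)=1$.

PROPOSITION 6. *One can compute in polynomial time a rational $\tau>0$ such that $x^*:=(y^*,0)$ is the only K–T point of $F_\tau$ on $\mathcal D$, this point is sharp, and $|F_\tau-G|\le\theta/2$ on $\mathcal D$.*

*Proof.* By Proposition 4(b), and because $u=y^*$ forces $z=0$, the point $x^*$ is sharp for $F_0$. By (2), for all small $\tau$ it is sharp for $F_\tau$, and it is the only K–T point in a neighborhood independent of $\tau$.

Suppose that other K–T points $(u_\tau,z_\tau)$ exist along a sequence $\tau\downarrow0$. We may assume that they converge to $(u_0,z_0)\ne x^*$. Pass to the limit in (1) and use $\mathcal K\times\{0\}\subseteq\mathcal D$. This shows that $u_0$ is a K–T point of $G$ on $\mathcal K$. Since $u_0=y^*$ would force $z_0=0$, we have $u_0=0$. The linking constraints are therefore eventually inactive, and the K–T conditions hold separately on $\mathcal K$ and on $B$.

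We examine the conditions on $B$ for the function $F_\tau/\tau$. Its derivative with respect to $\bar p_i$ is $\bar p_i+\lambda_i$. Hence

$$\bar p_i=[-\lambda_i]^+,\qquad e_i=p_i-[\lambda_i]^+.$$

Its derivative with respect to $p_i$ is $p_i-\lambda_i+\omega_i$, where

$$\omega_i=-\sum_{j>i}e_j\frac{\partial\lambda_j}{\partial p_i}+O(\tau^2).$$

Thus $p_i$ is the projection of $\lambda_i-\omega_i$ onto $[0,U_i]$, while $[\lambda_i]^+$ is the projection of $\lambda_i$. It follows that $|e_i|\le|\omega_i|$. Backward induction on $i$ gives $e_i=O(\tau^2)$ for all $i$.

The gradient of $F_\tau/\tau$ with respect to $\xi$ is therefore $\tau(\nabla Q(\xi)+O(\tau))$. In the limit $z_0$, the input is a K–T point of $Q$ and all gates are evaluated exactly. By Proposition 5, $Y(z_\tau)\to Y^*$, so that (6) eventually holds. Proposition 4(c), with $t=\tau^3$, now gives $u_\tau=y^*$. This contradicts $u_0=0$.

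It remains to choose $\tau$. The existence of a K–T point other than $x^*$ is a finite disjunction of linear systems in the variables and multipliers. There is one system for each active set and each strict inequality $x_j<x_j^*$ or $x_j>x_j^*$. Failure of sharpness is likewise described by $x\in\mathcal D$, $\nabla F_\tau(x^*)^T(x-x^*)\le0$ and one such strict inequality.

The coefficients of these systems are polynomials in $\tau$. Since $x^*$ is a 0–1 vector, their size has a polynomial bound that can be computed without knowing $x^*$. None of the systems is solvable for small $\tau>0$, so none is solvable below the threshold of Lemma A. Polynomially many further bits ensure that $|F_\tau-G|\le\theta/2$. □

The polytope $\mathcal D$ does not satisfy E2. The next proposition restores regularity without creating K–T points.

PROPOSITION 7. *Let $\mathcal D=\{x\in\mathbb R^N:Ax\le b\}$ be any nonempty rational polytope. Let $F$ be a rational quadratic function with exactly one K–T point $x^*$ on $\mathcal D$, and assume that $x^*$ is sharp. Given a rational $\eta>0$, one can construct, in time polynomial in the size of these data, a nondegenerate program in $\mathcal E$ with feasible set $\mathcal F\supseteq\mathcal D$ and objective $f$ such that*

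$$|f(x)-F(\hat x)|\le\eta\quad\text{for all }x\in\mathcal F,\tag7$$

*where $\hat x$ is any point of $\mathcal D$ nearest to $x$ in the maximum norm.*

*Proof.* Let $a_i^T$ be the rows of $A$. For $\sigma>0$ put

$$f_\sigma(x):=F(x)+\sum_{j=1}^N\sigma^jx_j,\qquad\mathcal F_\sigma:=\{x:a_i^Tx\le b_i+\sigma^{N+i}\text{ for all }i\}.$$

Clearly E1 holds. Suppose that a set of rows satisfies a nontrivial relation $\sum\gamma_ia_i=0$. These rows can be active together only if $\sigma$ is a root of the nonzero polynomial $\sum\gamma_i(b_i+\sigma^{N+i})$. Hence E2 holds for small $\sigma$.

Hoffman's bound gives $\|x-\hat x\|=O(\sigma^{N+1})$ on $\mathcal F_\sigma$, with a constant of polynomial bit size [23, Chapter 10]. Let $x_\sigma$ be any K–T point of the perturbed program, and put $g:=\nabla f_\sigma(x_\sigma)$. Since $\mathcal D\subseteq\mathcal F_\sigma$, passing to the limit in (1) shows that $x_\sigma\to x^*$, uniformly over the choices of $x_\sigma$. By (2) and (1), for small $\sigma$,

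$$\beta\|\hat x_\sigma-x^*\|\le g^T(\hat x_\sigma-x^*)\le g^T(\hat x_\sigma-x_\sigma)=O(\sigma^{N+1}).$$

Consequently

$$g=g_\sigma+O(\sigma^{N+1}),\qquad g_\sigma:=\nabla F(x^*)+(\sigma,\dots,\sigma^N)^T.$$

For any fixed vector $e\ne0$, the product $e^Tg_\sigma$ is a nonzero polynomial in $\sigma$ of degree at most $N$. Thus, for small $\sigma$, the numbers $e^Tg$ and $e^Tg_\sigma$ are nonzero and have the same sign.

Apply this first to one nonzero null vector for each set of rows of rank less than $N$. Since $g$ is a combination of the active rows, those rows form a nonsingular $N\times N$ matrix $A_I$.

Apply it next to the columns of the inverses of all such matrices. We find that the multipliers $-A_I^{-T}g$ are positive, and that $-A_I^{-T}g_\sigma$ is positive too. Therefore $x_\sigma$ is the unique minimum point of the linear function $g_\sigma^Tx$ on $\mathcal F_\sigma$. This function does not depend on the choice of $x_\sigma$, so E3 and nondegeneracy hold.

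The conclusions can fail only through dependent active rows, two K–T points differing in some coordinate, or a multiplier vector supported on fewer than $N$ rows. Each of these is a disjunction of linear systems of polynomial size. Lemma A therefore gives a suitable $\sigma$ with polynomially many bits. By Hoffman's bound, polynomially many further bits ensure (7). □

## 5. Hardness of Approximation

We can now prove the main results. In both theorems, a problem in $\mathcal U$ is fixed. We are given an admissible instance of length $L$ and an integer $r\ge1$, and the construction takes time $L^{O(1+\log r/\log\log L)}$.

THEOREM 2. *One can construct a nondegenerate program in $\mathcal E$ such that the solution of the instance can be computed from any of its $(1-1/r)$-approximate points, in time polynomial in the sizes of the program and the point.*

*Proof.* Apply Proposition 7, with $\eta=\theta/2$, to the program of Proposition 6. For $x\in\mathcal F$, write $\hat x=(u,z)$; such a point can be found by linear programming. We have $|f(x)-G(u)|\le\theta$. By Proposition 4(a), $f_{\min}\le2\theta-1$ and $f_{\max}\le2\theta$.

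A $(1-1/r)$-approximate point therefore satisfies

$$f(x)\le\frac1r f_{\min}+\Bigl(1-\frac1r\Bigr)f_{\max}\le2\theta-\frac1r=-9\theta.$$

Hence $G(u)<0$, and Proposition 4(a) yields $w^*$. □

In this construction the optimal value is approximately known in advance. A second copy of $G$ makes it depend on the solution.

THEOREM 3. *For each bit of the solution, one can construct a nondegenerate program in $\mathcal E$ whose $(1-1/r)$-approximate values are at most $-8\theta$ if the bit is 1, and at least $-7\theta$ if the bit is 0. Here $\theta=1/(11r)$.*

*Proof.* Let $v_0\in V_0$ be the site of the bit. Let $\mathcal K'$ be the face of $\mathcal K$ defined by $u'_{v_0}(0)=0$. Fix $\tau$ as in Proposition 6. For $x=(u,z)\in\mathcal D$ and $u'\in\mathcal K'$, put

$$\tilde F_t(x,u'):=\theta F_\tau(x)+G(u')+t\,\ell(u',\tilde Y(u)),\qquad\tilde Y_{v,a}(u):=1-u_v(a).$$

At a K–T point on $\mathcal D\times\mathcal K'$, the component $x$ satisfies (1) for the vector $\nabla F_\tau(x)+O(t)$. As $t\downarrow0$, these components tend uniformly to $x^*$. By (2), they equal $x^*$ for small $t>0$, and then $\tilde Y(u)=Y^*$.

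If the bit is 1, then $y^*\in\mathcal K'$. By Proposition 4(c), the only possible second component is $u'=y^*$, and it is sharp.

If the bit is 0, every $y\in\mathcal K'\cap P_4$ has $m(y)=0$. Then $C(y)\le8\delta<\theta$ by Proposition 3(a), and $\ell(y,Y^*)\ge3$. Thus both $G$ and $\ell(\cdot,Y^*)$ are positive on $\mathcal K'\setminus\{0\}$, and $-u'$ is a descent direction at every $u'\ne0$. The only possible second component is $u'=0$, and it is sharp.

In both cases, for small $t>0$, the function $\tilde F_t$ has a single K–T point. This point is a 0–1 vector, and it is sharp in the component $x$ as well, by (2). We choose $t$ by Lemma A, as in Proposition 6, and so small that $|t\ell|\le\theta/2$. We then apply Proposition 7 with $\eta=\theta/2$.

Since $|F_\tau|\le1$, the resulting objective is within $2\theta$ of the value of $G(u')$ at a nearest point of $\mathcal D\times\mathcal K'$. In particular, $f_{\max}\le3\theta$.

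If the bit is 1, then $f_{\min}\le3\theta-1$, and an approximate value is at most $3\theta-1/r=-8\theta$. If the bit is 0, then $f_{\min}\ge-2\theta$, and an approximate value is at least $2f_{\min}-f_{\max}\ge-7\theta$. □

COROLLARY 1. *Let $\mu$ be a constant in $[0,1)$, or let $\mu=1-(\log N)^{-c}$ for a fixed $c>0$. If one of the following tasks can be carried out in time polynomial in the length of the input, then all of them can:*

(i) *solving each problem in $\mathcal U$;*

(ii) *solving the programs in $\mathcal E$ exactly;*

(iii) *finding $\mu$-approximate points of the nondegenerate programs in $\mathcal E$;*

(iv) *finding $\mu$-approximate values of the nondegenerate programs in $\mathcal E$.*

*For fixed $0<\gamma<1$ and $\mu=1-2^{-(\log N)^\gamma}$, the same equivalence holds for quasi-polynomial time.*

*Proof.* The K–T point of a program in $\mathcal E$ is determined by a rational linear system, so it is rational and of polynomial size. Written in lowest terms, it is a unique solution that can be checked in polynomial time. By Proposition 1(a), task (ii) is a problem in $\mathcal U$. Hence (i) implies (ii), which implies (iii), which implies (iv).

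To deduce (i) from (iv), apply Theorem 3 to each bit. For constant $\mu$, take a constant $r\ge1/(1-\mu)$. For $\mu=1-(\log N)^{-c}$, take $r$ as in the proof of Theorem 1.

For the last assertion, choose $k$ with $\gamma(k+1)<k$ and take $r=2^{\lceil(\log L)^k\rceil}$. By (3), $\log N=O((\log L)^{k+1})$, so that $\mu\le1-1/r$ for large $L$. □

The reductions are deterministic, so they apply to probabilistic algorithms too. Proposition 1(b) gives the following consequence.

COROLLARY 2. *Assume that subexponentially secure indistinguishability obfuscation and injective one-way functions exist. Then, for every fixed $c>0$, no probabilistic polynomial-time algorithm finds $(1-(\log N)^{-c})$-approximate points or values, with probability at least $2/3$, for all nondegenerate programs in $\mathcal E$.* □

The programs constructed here also satisfy the hypotheses of Proposition 8 and Theorem 4 of [1], which concern the local and the simulated annealing algorithms of that paper. Under the assumption of Corollary 2, those convergence results cannot be supplemented by a polynomial bound on the number of bit operations, even for reaching a feasible point of any fixed accuracy $\mu<1$.

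Two restrictions should be noted. The construction uses exponentially small coefficients, and we claim nothing for data written in unary. It also uses general polytopes, and we do not know whether some fixed $\mu>0$ remains hard for programs in $\mathcal E$ whose feasible set is a box.

## Appendix

We record a standard determinant estimate in the form used above. Rational data are covered by clearing denominators, and equations by writing them as two inequalities.

LEMMA A. *Consider a finite system of weak and strict linear inequalities in at most $K$ unknowns. Assume that every coefficient and right-hand side is an integer polynomial in $t$ whose coefficients have absolute values summing to at most $2^K$. Put $\Delta:=(2K+2)!\,2^{K(2K+2)}$. Then the system is solvable either for all $t\in(0,1/\Delta]$ or for none.*

*Proof.* Write each unknown as a difference of two nonnegative ones. Add an unknown $\zeta\in[0,1]$, and replace every strict inequality $a^Tx<b$ by $a^Tx+\zeta\le b$. The resulting polyhedron contains no line. The original system is solvable if and only if this polyhedron has a vertex with $\zeta>0$.

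By Cramer's rule, this condition depends only on the signs of the minors of the augmented matrix. Each minor is an integer polynomial in $t$ whose coefficients have absolute values summing to at most $\Delta$. Either it vanishes identically, or it has the sign of its lowest nonzero coefficient throughout $(0,1/\Delta]$. □
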